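# Near-optimal learning of approximately strategyproof mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how many samples are needed to learn a near-optimal mechanism that is approximately truthful in dominant strategies. There are $m$ agents, each described by $d$ independent parameters, with normalized Lipschitz utilities. The learner must return an $\eta$-truthful mechanism whose value is within $\varepsilon$ of the best exactly truthful one. For $\eta\le\varepsilon$, we show that the sample complexity is
$$\widetilde\Theta\Big(\frac{m}{\varepsilon\eta}+\frac1{\eta^2}\Big).$$
The upper bound does not depend on $d$ and does not require monetary transfers. In particular, $\widetilde O(m/\varepsilon^2)$ samples suffice to learn an $\varepsilon$-truthful, $\varepsilon$-optimal auction for additive bidders and any number of items, which is the number already needed for one item. Previous techniques give $O(md/\varepsilon^3)$. Our algorithm replaces the usual rounding of bids by a random perturbation that occasionally moves a bid far, but moves every bid little on average.

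## 1 Introduction

A central question at the interface of learning theory and economics is how much data it takes to design a good mechanism. For one item and $m$ independent bidders with values in $[0,1]$, the answer is known: $\widetilde\Theta(m/\varepsilon^2)$ samples are necessary and sufficient to come within $\varepsilon$ of the optimal revenue [GHZ19]. This result rests on Myerson's description of the optimal auction [M81].

No comparable description is available for several items. Nevertheless, Gonczarowski and Weinberg [GW21] proved that polynomially many samples suffice when all values are independent and a small violation of the incentive constraints is allowed. In the dominant-strategy version of their problem [GW21, Appendix A], an approximately truthful auction is learned and compared with the best exactly truthful one.

Their approach rounds the bids to a grid. Combined with the finite-domain bound of Guo, Huang, Tang and Zhang [GHTZ21], rounding uses $O(md/(\varepsilon^2\eta))$ samples. Here $d$ is the number of items, $\eta$ is the incentive violation, and values are normalized so that the total is at most one. At $\eta=\varepsilon$ this exceeds the single-item rate by a factor of about $d/\varepsilon$. The finite-domain bound is tight for general hypothesis classes, and it has remained unclear how much of this factor is necessary for mechanisms.

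**Our contributions.** We show that, up to a logarithm, none of it is.

- **Learning up to a perturbation (Theorem 1).** Every family of mechanisms, however complex, can be learned from $\widetilde O(m/(\varepsilon\beta)+1/\beta^2)$ samples, provided that each report may be moved by $\beta$ in expectation.

- **General mechanism design (Theorem 2).** Consequently, $\widetilde O(m/(\varepsilon\eta)+1/\eta^2)$ samples suffice for arbitrary outcome spaces and Lipschitz objectives, with or without money.

- **Multi-item auctions (Theorem 3).** The same bound holds for revenue maximization with exact ex post individual rationality.

- **Matching lower bounds (Theorems 4 and 5).** Both terms are necessary for general mechanism design, throughout the range $\eta\le\varepsilon$. For auctions the bound is tight at $\eta=\varepsilon$.

### 1.1 Related work.

The sample complexity of single-parameter auctions was studied by Cole and Roughgarden [CR14] and settled up to logarithms in [GHZ19]. For several items, much of the literature treats structured families of mechanisms [MR16, CD17, BSV18, TW25]. Narasimhan and Parkes [NP16] study structured families of assignment mechanisms, including ones without money.

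The closest works to ours are [GW21, GHTZ21], which compete with all truthful mechanisms. Brustle, Cai and Daskalakis [BCD20] extend learnability to certain dependent distributions. Some distributional assumption is needed, since correlated items can require exponentially many samples [DHN14]. For one buyer, discounting prices turns approximate truthfulness into exact truthfulness [BBHM08, HN25]. As [GHTZ21] point out, that argument is unavailable for several bidders with dominant strategies. Our main theorems do not use it.

We borrow three techniques. Hiding a report among sampled *replicas* and matching these to *surrogates* is due to Hartline, Kleinberg and Malekian [HKM11]; see also [DW12, HT19]. Dyadic couplings are a standard way to bound Wasserstein distances [DSS13, FG15]. The combination of a forward and a reverse martingale, which turns an exchangeability argument into a high-probability bound, is taken from Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [ACSZ23].

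A Wasserstein bound controls the movement of a typical report, whereas dominant strategies require control of every report. Our main technical step shows that the latter can be enforced while changing the coupling with probability only $\widetilde O(1/(n\beta))$, for any number of coordinates.

## 2 Preliminaries.

**Setting.** Fix positive weights $\lambda_1,\dots,\lambda_d$ that sum to one, and write $\|x\|=\sum_i\lambda_i|x_i|$. Agent $j\in[m]$ has a type $x_j\in[0,1]^d$. The profile $x=(x_{ji})$ is drawn from an unknown distribution $\mu$ under which all $md$ coordinates are independent.

There is an arbitrary set $\mathcal O$ of outcomes. Agent $j$ has a bounded utility function satisfying
$$|u_j(x_j,o)-u_j(y_j,o)|\le\|x_j-y_j\|. \tag{1}$$
The designer has an objective $F(x,o)\in[0,1]$ satisfying
$$|F(x,o)-F(y,o)|\le\sum_{j,i}\lambda_i\,w_{ji}(o)\,|x_{ji}-y_{ji}|, \tag{2}$$
where $w_{ji}(o)\ge0$ and $\sum_j w_{ji}(o)\le1$ for every $i$. One may think of $w_{ji}(o)$ as agent $j$'s share of item $i$. Everything except $\mu$ is known, and together these data form a *design problem*. We assume that all maps, including selections of approximate maximizers, are measurable.

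**Mechanisms.** A mechanism $M$ is a randomized map from profiles to outcomes. Its value is $\mathrm{val}_\mu(M)=\mathbb E\,F(X,M(X))$, where $X\sim\mu$. It is *$\eta$-DSIC* (dominant-strategy incentive compatible) if for all $j$, $x$ and $x_j'$,
$$\mathbb E\,u_j(x_j,M(x))\ \ge\ \mathbb E\,u_j(x_j,M(x'_j,x_{-j}))-\eta .$$
As in [GW21], these expectations are over the mechanism's randomness only. We abbreviate $0$-DSIC to DSIC, and let $\mathrm{OPT}(\mu)$ be the supremum of $\mathrm{val}_\mu$ over DSIC mechanisms.

**Learning.** An *$(\varepsilon,\eta,\delta)$-learner* receives $n$ independent profiles from $\mu$ and outputs an $\eta$-DSIC mechanism. For every $\mu$, the output must have value at least $\mathrm{OPT}(\mu)-\varepsilon$ with probability at least $1-\delta$. We call $\mathrm{OPT}(\mu)$ minus the value of the output its *regret*.

**Auctions.** An auction chooses an allocation $a$ and payments $p_j\ge0$. Bidder $j$ has utility $v_j(x_j,a)-p_j$. We assume that $v_j\ge0$, that $\sum_jv_j\le1$, and that
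$$|v_j(x_j,a)-v_j(y_j,a)|\le\sum_i\lambda_iw_{ji}(a)|x_{ji}-y_{ji}|$$
with weights as in (2). The main example is additive bidders: $v_j=\sum_i\lambda_iw_{ji}x_{ji}$, where $w_{ji}$ indicates that $j$ receives item $i$. After rescaling, the general Lipschitz valuations of [GW21] are covered by $w_{ji}=1/m$.

An auction is *individually rational* (IR) if truthful expected utilities are nonnegative at every profile. It is *ex post IR* if truthful utilities are nonnegative for every realization. For auctions, the value is the expected revenue, and both the benchmark and the learned auction must be IR.

### 2.1 Perturbations that are small on average.

Consider a randomized map $\Phi(x)=(\Phi_1(x_1),\dots,\Phi_m(x_m))$ whose components use independent randomness and satisfy
$$\mathbb E\,\|\Phi_j(x_j)-x_j\|\le\beta\qquad\text{for every } j \text{ and every }x_j\in[0,1]^d.$$
A *$\beta$-perturbation* is a mixture of such maps, with mixing weights that do not depend on the reports. Rounding to a grid of width $\beta$ is one example. The definition also permits a move of length $r\gg\beta$, as long as it has probability at most $\beta/r$.

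## 3 Learning up to a perturbation

Our main theorem makes no reference to incentives.

**Theorem 1.** *Let $\mathcal M$ be any nonempty family of mechanisms, let $0<\beta\le\varepsilon\le1$, and let $\delta\in(0,1)$. There is an algorithm that uses*
$$n=O\left(\Big(\frac{m\log(2/\beta)}{\varepsilon\beta}+\frac1{\beta^2}\Big)\log\frac2\delta\right)$$
*samples and outputs $\widehat M\in\mathcal M$ and a $\beta$-perturbation $\Phi$ such that, with probability at least $1-\delta$,*
$$\mathrm{val}_\mu(\widehat M\circ\Phi)\ \ge\ \sup_{M\in\mathcal M}\mathrm{val}_\mu(M)-\varepsilon .$$
*The implied constant is absolute.*

**Remark 1 (Long moves are needed).** Suppose $d=1$ and every move must have length at most $\beta$. On a support with spacing $3\beta$, and for hypotheses that are constant within distance $\beta$ of each support point, such moves have no effect. The $\Omega(m/(\beta\varepsilon^2))$ lower bound for finite domains [GHTZ21, Theorem 2] then applies.

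**Remark 2 (Computation).** The perturbation can be evaluated in polynomial time. Finding $\widehat M$ means optimizing over $\mathcal M$ for a known, finitely supported product distribution. As in [GW21], we make no efficiency claim for the optimization step.

We outline the proof, which is given in Section 7.1. Let $\nu$ be the product of the empirical marginals of a first batch of samples, and let $\widehat M$ be nearly optimal for $\nu$. This mechanism may overfit badly, so we arrange for its input to be distributed as $\nu$. In each coordinate, we add the report to a second batch of samples. By exchangeability, the report is a uniformly random element of the resulting multiset, and we couple this multiset with the first batch one binary digit at a time.

**Proposition 1 (Informal).** *The coupled report has exactly the desired distribution. Its conditional probability of moving at scale $2^{-k}$ has second moment $O(2^k/n)$.*

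Some reports would move by much more than $\beta$ in expectation. We therefore give each agent a budget, spend it on the cheapest moves first, and cancel the remaining moves.

**Proposition 2 (Informal).** *If $n\gtrsim1/\beta^2$, a given agent has a move cancelled with probability $O(\log(2/\beta)/(n\beta))$.*

Coordinate $i$ contributes to this probability in proportion to $\lambda_i$, which is why $d$ disappears. A union bound over the agents gives the term $m/(\varepsilon\beta)$.

## 4 Learning mechanisms and auctions

Composing a truthful mechanism with a perturbation nearly preserves truthfulness. This gives the next two results, proved in Section 7.2. Throughout, $0<\eta\le\varepsilon\le1$.

**Theorem 2.** *Every design problem has an $(\varepsilon,\eta,\delta)$-learner with sample size*
$$O\left(\Big(\frac{m\log(2/\eta)}{\varepsilon\eta}+\frac1{\eta^2}\Big)\log\frac2\delta\right). \tag{3}$$

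**Theorem 3.** *In every auction setting, the sample size (3) suffices to output an $\eta$-DSIC, ex post IR auction whose revenue is, with probability at least $1-\delta$, at least that of every DSIC and IR auction minus $\varepsilon$. For $\eta=\varepsilon$, the sample size is*
$$O\Big(\frac{m}{\varepsilon^2}\log\frac2\varepsilon\,\log\frac2\delta\Big).$$

The incentive and participation guarantees hold for every sample. Only the guarantee on the value can fail.

**Remark 3 (Exact truthfulness for one buyer).** For one additive buyer, discounting makes an $\eta$-truthful IR auction exactly truthful at a revenue loss of $O(\sqrt\eta)$; see [BBHM08] and [GHTZ21, Section 3.2]. Taking $\eta=\varepsilon^2$ gives an exactly truthful auction from $O(\varepsilon^{-4}\log(2/\delta))$ samples. In the same normalization, the bound of [GHTZ21, Theorem 5] is larger by a factor of $d^2$.

## 5 Lower bounds

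Apart from the logarithm and the dependence on $\delta$, the bound (3) cannot be improved.

**Theorem 4.** *For every $m\ge1$ and $0<\eta\le\varepsilon\le2^{-10}$, there is a design problem with $m$ agents for which every $(\varepsilon,\eta,1/100)$-learner needs*
$$\Omega\Big(\frac m{\varepsilon\eta}+\frac1{\eta^2}\Big)$$
*samples.*

**Theorem 5.** *In the same range of parameters, every $(\varepsilon,\eta,1/100)$-learner for single-item auctions with $m$ bidders needs $\Omega(m/\varepsilon^2)$ samples.*

For exactly truthful auctions, the rate in Theorem 5 is due to [GHZ19]. We include a proof to confirm that the incentive slack does not remove it.

For Theorem 4, we arrange the types in pairs so that no $\eta$-DSIC mechanism can serve both members of a pair well. The learner must therefore find out which member is more likely. One parameter can hold about $1/\eta$ pairs, and hiding them in total probability about $\varepsilon$ gives the first term. The second term comes from about $1/\eta^2$ parameters, each with an unknown bias of order $\eta$. The proofs are in Sections 7.3 and 7.4.

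## 6 Illustrative examples

**Additive bidders in absolute units.** Suppose each of $d$ items has values in $[0,1]$, and both errors must be at most $\varepsilon$ without normalization. Theorem 3, with $\lambda_i=1/d$ and accuracy $\varepsilon/d$, gives $\widetilde O(md^2/\varepsilon^2)$ samples. Rounding gives $O(md^4/\varepsilon^3)$.

**Facility location.** Let an outcome be a set of at most $r$ facilities in $[0,1]^d$. An agent's utility is minus her distance to the nearest facility, and $F$ is one minus the average distance. Conditions (1) and (2) hold with $w_{ji}=1/m$. Theorem 2 competes with the best strategyproof randomized rule, using no payments and a sample size independent of $r$ and $d$.

**Unit-demand bidders.** These valuations are naturally Lipschitz in the supremum norm, which the following extension accommodates. It is proved in Section 7.5.

**Claim 1.** *Suppose each parameter $x_{ji}$ is a vector in $[0,1]^\ell$ with independent entries, and $|\cdot|$ denotes the supremum norm. Then Theorems 1–3 hold with the sample size multiplied by $\ell$.*

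Taking $d=1$ gives $\widetilde O(m\ell/\varepsilon^2)$ samples for $m$ unit-demand bidders and $\ell$ items, with both errors measured relative to the largest possible welfare.

## 7 Proofs

### 7.1 Proof of Theorem 1

Set $\theta=\beta/2$ and $K=\lceil\log_2(1/\theta)\rceil$. The *cells* of level $k$ are the $2^k$ dyadic intervals that partition $[0,1]$. Each cell has two children at the next level.

**The coupling.** Let $A$ and $B$ be finite nonempty multisets in $[0,1]$, with uniform measures $\alpha$ and $\nu$. For a child $J$ of a cell $I$ that meets both multisets, put
$$p_J=\alpha(J)/\alpha(I),\qquad q_J=\nu(J)/\nu(I).$$
Given $x\in A$, start at the cell $[0,1]$. At each level $k=0,\dots,K-1$, let $J$ be the child of the current cell that contains $x$.

- With probability $\min\{1,q_J/p_J\}$, descend to $J$.
- Otherwise set $\kappa=k$, draw $y$ uniformly from the points of $B$ in the other child, and stop.

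If the walk reaches level $K$, set $\kappa=K$ and draw $y$ uniformly from the points of $B$ in the final cell. The walk descends only when $q_J>0$ and exits only when $q_J<1$, so every step is well defined. In all cases $|x-y|\le2^{-\kappa}$.

For $x$ uniform on $A$ and $k<K$, define
$$f_k(x)=\Pr[\kappa=k\mid x],\qquad g_k(y)=\Pr[\kappa=k\mid y].$$
These functions are determined by $A$ and $B$.

**Proposition 1.** *If $x$ is uniform on $A$, then $y$ is uniform on $B$. Suppose in addition that $A$ and $B$ consist of $t\ge N$ and $N$ independent draws from a common distribution. Then, averaging also over $A$ and $B$,*
$$\mathbb E f_k(x)^2\le\frac{16\cdot2^k}{N},\qquad \mathbb E g_k(y)^2\le\frac{16\cdot2^k}{N}. \tag{4}$$

*Proof.* The probability of reaching a cell $I$ is the same for all $x\in A\cap I$. Hence, given that the walk reaches $I$, the point $x$ is uniform on $A\cap I$. From there the walk descends to a given child $J$ with probability $\min\{p_J,q_J\}$, and exits into $J$ with probability $(q_J-p_J)_+$. These two probabilities sum to $q_J$. By induction from level $K$ upward, $y$ is uniform on $B\cap I$ given that the walk reaches $I$. Taking $I=[0,1]$ proves the first assertion.

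Let $\pi_I$ be the probability of reaching $I$. It is the product of the numbers $\min\{p_J,q_J\}$ along the path to $I$, so
$$\pi_I\le\min\{\alpha(I),\nu(I)\}. \tag{5}$$
For $x$, respectively $y$, in a child $J$ of a level-$k$ cell $I$,
$$f_k(x)=\frac{\pi_I(p_J-q_J)_+}{\alpha(I)p_J},\qquad g_k(y)=\frac{\pi_I(q_J-p_J)_+}{\nu(I)q_J},$$
and both are zero when $\pi_I=0$.

Put $H_I^2=\sum_J(\sqrt{p_J}-\sqrt{q_J})^2$, where the sum is over the children of $I$. Using (5) and the inequality $(p-q)_+^2/p\le4(\sqrt p-\sqrt q)^2$, we get
$$\int f_k^2\,d\alpha=\sum_I\frac{\pi_I^2}{\alpha(I)}\sum_{J:\,p_J>0}\frac{(p_J-q_J)_+^2}{p_J}\le4\sum_I\pi_IH_I^2. \tag{6}$$
Here $I$ ranges over the level-$k$ cells that meet both multisets. By symmetry, the right side also bounds $\int g_k^2\,d\nu$.

Condition on the counts $a=|A\cap I|\ge1$ and $b=|B\cap I|\ge1$. Then $p$ and $q$ are the empirical frequencies of $a$ and $b$ draws from a common distribution $r$ on the two children. We have
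$$\mathbb E\sum_J(\sqrt{p_J}-\sqrt{r_J})^2\le\sum_{J:\,r_J>0}\frac{\mathbb E(p_J-r_J)^2}{r_J}\le\frac1a,$$
and likewise for $q$. Thus $\mathbb E[H_I^2\mid a,b]\le2/a+2/b\le4/\min\{a,b\}$. By (5), $\pi_I\le\min\{a,b\}/N$. Each of the $2^k$ cells therefore contributes at most $16/N$ to the expectation of (6). ∎

**The budget.** Consider one agent with report $x\in[0,1]^d$, and multisets $A_i\ni x_i$ and $B_i$ for each coordinate. Run the coupling independently in each coordinate, obtaining $(\kappa_i,y_i)$. For $k<K$, let $f_{ik}=f_k(x_i)$, computed from $A_i$ and $B_i$, and let $c_{ik}=\lambda_i2^{-k}$. Define
$$S_i(\tau)=\sum_{k<K:\ c_{ik}\le\tau}c_{ik}f_{ik},\qquad S(\tau)=\sum_iS_i(\tau).$$
Call the pair $(i,k)$ *allowed* if $S(c_{ik})\le\theta$. The perturbed report $z$ is given by
$$z_i=\begin{cases}y_i&\text{if }\kappa_i=K\text{ or }(i,\kappa_i)\text{ is allowed},\\ x_i&\text{otherwise.}\end{cases}$$

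**Proposition 2.** *For every fixed report and fixed multisets, $\mathbb E\|z-x\|\le\beta$. If the triples $(x_i,A_i,B_i)$ are independent, each distributed as in Proposition 1, and $N\ge(56/\theta)^2$, then*
$$\Pr[z\ne y]\le\frac{112(K+7)}{N\theta}.$$

*Proof.* If any pair is allowed, let $\tau$ be the largest value of $c_{ik}$ among the allowed pairs. The allowed moves contribute at most $S(\tau)\le\theta$ to $\mathbb E\|z-x\|$. Moves with $\kappa_i=K$ contribute at most $2^{-K}\le\theta$. This proves the first assertion.

For the second, write $\|\cdot\|_2$ for the root mean square of a random variable. Since $4/(1-2^{-1/2})<14$, the bound (4) and Minkowski's inequality give
$$\|S_i(\tau)\|_2\le\sum_{k\ge0:\ \lambda_i2^{-k}\le\tau}\frac{4\lambda_i2^{-k/2}}{\sqrt N}\le\frac{14\min\{\lambda_i,\sqrt{\lambda_i\tau}\}}{\sqrt N}. \tag{7}$$
In particular,
$$\sum_{i,k}c_{ik}\,\mathbb Ef_{ik}\le14/\sqrt N\le\theta/4. \tag{8}$$
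Let $S_{-i}=S-S_i$. A union bound gives
$$\Pr[z\ne y]\le\sum_{i,k}\mathbb E\big[f_{ik}\mathbf 1\{S_i(c_{ik})>\theta/2\}\big]+\sum_{i,k}\mathbb E\big[f_{ik}\mathbf 1\{S_{-i}(c_{ik})>\theta/2\}\big].$$

By Cauchy–Schwarz, (4) and (7), each term of the first sum is at most
$$\frac2\theta\,\|f_{ik}\|_2\,\|S_i(c_{ik})\|_2\le\frac2\theta\cdot\frac{4\cdot2^{k/2}}{\sqrt N}\cdot\frac{14\lambda_i2^{-k/2}}{\sqrt N}=\fr{}{}\frac{112\lambda_i}{N\theta}.$$
The first sum is therefore at most $112K/(N\theta)$.

In the second sum, $S_{-i}(\tau)$ is independent of $f_{ik}$. Its mean is at most $\theta/4$ by (8). By independence and (7), its variance is at most $196\tau/N$. Chebyshev's inequality gives
$$\Pr[S_{-i}(\tau)>\theta/2]\le\frac{3136\,\tau}{N\theta^2}.$$
Using (8) again, the second sum is at most
$$\frac{3136}{N\theta^2}\sum_{i,k}c_{ik}\,\mathbb Ef_{ik}\le\frac{784}{N\theta}.$$
Adding the two bounds finishes the proof. ∎

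**The algorithm.** For a sufficiently large absolute constant $C$, let
$$N=\Big\lceil C\Big(\frac{m\log(2/\beta)}{\varepsilon\beta}+\frac1{\beta^2}\Big)\Big\rceil.$$

1. Draw $N$ profiles. Let $B_{ji}$ be the multiset of their $(j,i)$ coordinates, and let $\nu$ be the product of the uniform measures on the $B_{ji}$.
2. Choose $\widehat M\in\mathcal M$ that maximizes $\mathrm{val}_\nu$ to within $\varepsilon/16$.
3. Draw further profiles $X^1,\dots,X^{2N}$. For $N<t\le2N$, let $\Phi^t$ apply the map $x\mapsto z$ independently to each agent, using $B_{ji}$ and
$$A_{ji}=\{X^1_{ji},\dots,X^{t-1}_{ji},x_{ji}\}.$$
4. Let $\Phi$ be the uniform mixture of $\Phi^{N+1},\dots,\Phi^{2N}$.

By Proposition 2, $\Phi$ is a $\beta$-perturbation for every realization of the sample. We first show that it has high value with probability at least $1/2$.

**The value on an exchangeable profile.** For $N<t\le2N$, let $V_t\in[0,1]$ be the expectation of $F(X^t,\widehat M(\Phi^t(X^t)))$ over the randomness of the perturbation and the mechanism, with the sample held fixed. Let $\mathcal G_t$ be the $\sigma$-algebra generated by

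- the first batch,
- the unordered multisets $\{X^1_{ji},\dots,X^t_{ji}\}$ for all $j,i$, and
- the profiles $X^{t+1},\dots,X^{2N}$.

Because $\mu$ is a product distribution, the coordinates of $X^t$ are independent given $\mathcal G_t$, and each is uniform on its multiset.

Let $Y$ and $Z$ be the coupled and the perturbed profiles that $\Phi^t$ generates from $X^t$. By Proposition 1, $Y$ has law $\nu$ given $\mathcal G_t$. Draw $o\sim\widehat M(Y)$. Since $F\in[0,1]$, condition (2) yields
$$\mathbb E[V_t\mid\mathcal G_t]\ge\mathrm{val}_\nu(\widehat M)-\Pr[Z\ne Y\mid\mathcal G_t]-\mathbb E\Big[\sum_{j,i}\lambda_iw_{ji}(o)|X^t_{ji}-Y_{ji}|\ \Big|\ \mathcal G_t\Big].$$

The weights $w_{ji}(o)$ may be correlated with the moves, so we condition on $Y$ and $o$. Given $\mathcal G_t$, the couplings of different coordinates are independent, and $o$ depends on them only through $Y$. Hence
$$\mathbb E\big[|X^t_{ji}-Y_{ji}|\ \big|\ \mathcal G_t,Y,o\big]\le\theta+G_{ji},\qquad G_{ji}:=\sum_{k<K}2^{-k}g_k(Y_{ji}),$$
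where $g_k$ is computed from the multisets of coordinate $(j,i)$. Since $\sum_jw_{ji}\le1$, we obtain
$$\mathbb E[V_t\mid\mathcal G_t]\ge\mathrm{val}_\nu(\widehat M)-\theta-D_t, \tag{9}$$
where
$$D_t:=\Pr[Z\ne Y\mid\mathcal G_t]+\sum_i\lambda_i\,\mathbb E\big[\max_jG_{ji}\mid\mathcal G_t\big]\ge0.$$

By (4), $\|G_{ji}\|_2\le14/\sqrt N$, so
$$\mathbb E\max_jG_{ji}\le\Big(\sum_j\mathbb EG_{ji}^2\Big)^{1/2}\le14\sqrt{m/N}.$$
Together with Proposition 2, this gives
$$\mathbb ED_t\le\frac{112\,m(K+7)}{N\theta}+14\sqrt{\frac mN}\le\frac{\varepsilon}{128}. \tag{10}$$
The last inequality holds for large $C$ because $\beta\le\varepsilon$.

**Concentration.** Fix $M^*\in\mathcal M$ whose value under $\mu$ is within $\varepsilon/16$ of the supremum. With sums over $N<t\le2N$, define
$$E_1=\frac1N\sum_t\big(\mathrm{val}_\mu(\widehat M\circ\Phi^t)-V_t\big),\qquad E_2=\frac1N\sum_t\big(V_t-\mathbb E[V_t\mid\mathcal G_t]\big),$$
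$$E_3=\mathrm{val}_\nu(M^*)-\mathrm{val}_\mu(M^*).$$
Each of these has mean zero and variance at most $1/N$:

- The terms of $E_1$ are martingale differences, since $X^t$ is independent of the first batch and of $X^1,\dots,X^{t-1}$.
- The terms of $E_2$ are reverse martingale differences. Indeed, $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $V_t$ is $\mathcal G_{t-1}$-measurable because $\Phi^t$ uses the earlier profiles only through their unordered coordinate multisets.
- The quantity $\mathrm{val}_\nu(M^*)$ is the conditional expectation, given the multisets $B_{ji}$, of the ordinary empirical value of $M^*$ on the first batch. Conditioning does not increase variance.

For large $C$, Chebyshev's inequality shows that each $|E_r|$ exceeds $\varepsilon/16$ with probability at most $1/8$. By (10) and Markov's inequality, the same is true of $\frac1N\sum_tD_t$. With probability at least $1/2$, none of these four events occurs. In that case, (9) and the choices of $\widehat M$ and $M^*$ give
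$$\mathrm{val}_\mu(\widehat M\circ\Phi)\ge\sup_{M\in\mathcal M}\mathrm{val}_\mu(M)-\theta-\frac{6\varepsilon}{16}\ge\sup_{M\in\mathcal M}\mathrm{val}_\mu(M)-\frac{7\varepsilon}8.$$

Finally, run the algorithm independently $\lceil\log_2(2/\delta)\rceil$ times. Some run succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(2/\delta))$ fresh profiles estimate the values of all the outputs to within $\varepsilon/16$, with probability at least $1-\delta/2$. Returning the output with the largest estimate proves the theorem. ∎

### 7.2 Proofs of Theorems 2 and 3

**Lemma 1.** *If $M$ is DSIC and $\Phi$ is a $\beta$-perturbation, then $M\circ\Phi$ is $2\beta$-DSIC.*

*Proof.* Fix a component of the mixture $\Phi$, an agent $j$, and the perturbed reports $z_{-j}$ of the other agents. These are independent of agent $j$'s report and of its perturbation. Write $U(a,b)=\mathbb E\,u_j(a,M(b,z_{-j}))$.

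Let $z$ be the perturbation of the true type $x_j$, and let $z'$ be an independent perturbation of a misreport. By (1) and truthfulness,
$$U(x_j,z)\ge U(z,z)-\|x_j-z\|\ge U(z,z')-\|x_j-z\|\ge U(x_j,z')-2\|x_j-z\|.$$
Taking expectations proves the lemma. ∎

Theorem 2 follows by applying Theorem 1 to the family of DSIC mechanisms with $\beta=\eta/2$.

For Theorem 3, first note that every IR auction can be made ex post IR. At each reported profile, charge bidder $j$ the amount $v_j(x_j,a)\cdot\mathbb Ep_j/\mathbb Ev_j(x_j,a)$, interpreting $0/0$ as $0$. Expected payments are unchanged, and hence so are incentives and revenue.

Take outcomes $o=(a,p)$ with $p\in[0,1]^m$, utilities $u_j=v_j-p_j$, and the objective
$$F(x,(a,p))=\sum_j\min\{p_j,v_j(x_j,a)\}.$$
Conditions (1) and (2) hold. Let $\mathcal M$ be the family of DSIC, ex post IR auctions. On this family, value equals revenue. Apply Theorem 1 with $\beta=\eta/3$.

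The final auction runs $\widehat M\circ\Phi$ on the reports $x$, obtains $(a,p)$, and charges $\min\{p_j,v_j(x_j,a)\}$. It is ex post IR, and its revenue is $\mathrm{val}_\mu(\widehat M\circ\Phi)$.

If a report $x_j$ is perturbed to $z_j$, then $p_j\le v_j(z_j,a)\le v_j(x_j,a)+\|z_j-x_j\|$. Thus, for every report, capping the payment raises the bidder's expected utility by an amount in $[0,\beta]$. By Lemma 1, the final auction is $3\beta$-DSIC. ∎

### 7.3 Proof of Theorem 4

It suffices to prove each term separately and then choose the problem that gives the larger bound. Both problems come from one construction.

Let $\gamma=10\eta$ and $D\ge1$. A type is a pair $(x_0,y)\in[0,1]\times[0,1]^D$. The coordinate $x_0$ has weight $1/2$, and the others have weight $1/(2D)$. Write $s=2x_0-1$ and $|y|_*=\frac1D\sum_i|y_i|$. Let $\Psi$ be the set of functions $\psi:[0,1]^D\to\mathbb R$ that are $1$-Lipschitz for $|\cdot|_*$ and satisfy $\psi(\mathbf 1-y)=-\psi(y)$. Every such function has $|\psi|\le1/2$.

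An outcome specifies an agent $J$ and, for each agent $j$, a pair $(b_j,\psi_j)\in\{\pm1\}\times\Psi$. Define
$$u_j=\tfrac14\,b_js_j\big(\psi_j(y_j)-\gamma\big),\qquad F=\tfrac1{16}(1+b_Js_J)\min\big\{1,\,4|y_J-\tfrac12\mathbf 1|_*\big\}.$$
Both functions are $\frac12$-Lipschitz in $x_0$, and $\frac12$-Lipschitz in $y$ with respect to $|\cdot|_*$. So (1) and (2) hold, with $w_{ji}=\mathbf 1\{j=J\}$.

In the distributions below, each $s_j$ is uniform on $\{\pm1\}$. Each agent is either *inactive*, meaning $y_j=\frac12\mathbf 1$, or *active*, meaning $|y_j-\frac12\mathbf 1|_*\ge1/4$. Thus $F=1/8$ if $J$ is active and $b_J=s_J$, and $F=0$ otherwise.

**A truthful benchmark.** Fix functions $\psi_j$ in advance. Give each agent the sign $b_j$ that maximizes her reported utility, breaking ties toward the sign of $s_j$. Then choose $J$ to maximize $F$. This mechanism is DSIC, because $J$ does not affect any utility. It sets $b_j=s_j$ whenever $s_j=\pm1$ and $\psi_j(y_j)\ge\gamma$.

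**Lemma 2.** *Fix an $\eta$-DSIC mechanism, an agent $j$ and the other reports. For a type $x$ with $s=\pm1$, let $\rho(x)$ be the probability that $b_j=s$ when $j$ reports $x$. Then $\rho(x)+\rho(\mathbf 1-x)\le6/5$.*

*Proof.* For every outcome, $u_j(x,o)-u_j(\mathbf 1-x,o)=-\gamma b_js/2$. The mean of $b_js$ is $2\rho(x)-1$ under the report $x$, and $1-2\rho(\mathbf 1-x)$ under the report $\mathbf 1-x$. Adding the two incentive constraints between these types gives $\gamma(\rho(x)+\rho(\mathbf 1-x)-1)\le2\eta$. ∎

In particular, $\rho$ has mean at most $3/5$ under any distribution on these types that is invariant under $x\mapsto\mathbf 1-x$.

**The term $m/(\varepsilon\eta)$.** Take $D=1$, $L=\lceil1/(8\gamma)\rceil$ and $p=160\varepsilon\le1/2$. For $k\in[L]$, let $\xi_k=2\gamma(k-1)\in[0,1/4]$. Draw independent uniform signs $\sigma_{jk}$.

Agent $j$ is active with probability $p/m$. When active, she draws a uniform index $k\in[L]$. She then has $y_j=\xi_k$ if $\sigma_{jk}=1$, and $y_j=1-\xi_k$ otherwise.

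Define $\psi_j$ by linear interpolation of the values $\psi_j(\xi_k)=\gamma\sigma_{jk}$ and $\psi_j(1/2)=0$, extended by $\psi_j(1-y)=-\psi_j(y)$. Then $\psi_j\in\Psi$, and $\psi_j=\gamma$ at every active point of the support. The benchmark therefore earns $1/8$ whenever some agent is active, which is the most possible. The regret of every mechanism lies in $[0,p/8]$.

Suppose $n\le mL/(2p)$. A fresh profile has exactly one active agent with probability at least $p(1-p)\ge p/2$. Given this event, let $j$ be that agent and $k$ her index. The pair $(j,k)$ is absent from the sample with probability at least $1-np/(mL)\ge1/2$.

When the pair is absent, $\sigma_{jk}$ is still uniform given the sample, so the conditional law of agent $j$'s type is invariant under $x\mapsto\mathbf 1-x$. By Lemma 2, the learner then loses at least $\frac25\cdot\frac18$ in expectation. Its expected regret is therefore at least $p/80$.

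Since the regret is at most $p/8$, it exceeds $p/160=\varepsilon$ with probability at least $1/20$. This holds on average over $\sigma$, and hence for some $\sigma$. A learner must therefore have $n>mL/(2p)=\Omega(m/(\varepsilon\eta))$.

**The term $1/\eta^2$.** Take $D=\lceil2.5/\gamma^2\rceil\le3/\gamma^2$, and draw $\sigma$ uniformly from $\{\pm1\}^D$. All agents except the first are inactive. The first has independent coordinates $y_i\sim\mathrm{Bernoulli}(1/2+2\gamma\sigma_i)$.

The function $\psi(y)=\frac1D\sum_i\sigma_i(y_i-1/2)$ belongs to $\Psi$. Its mean is $2\gamma$ and its variance is at most $1/(4D)$. By Chebyshev's inequality, $\Pr[\psi(y)<\gamma]\le1/10$, so $8\,\mathrm{OPT}\ge0.9$.

Given the sample, the signs $\sigma_i$ remain independent. Let $\tau_i$ be their posterior means. A fresh $y$ then has the conditional law $P=\bigotimes_i\mathrm{Bernoulli}(1/2+2\gamma\tau_i)$.

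The KL divergence of $\mathrm{Bernoulli}(1/2+u)$ from a fair coin is at most $4u^2$. Hence the mutual information between $\sigma_i$ and the sample is at most $16n\gamma^2$, and Pinsker's inequality gives $\mathbb E\tau_i^2\le32n\gamma^2$. If $Q$ is the uniform distribution on $\{0,1\}^D$, it follows that
$$\mathbb E\,\mathrm{KL}(P\|Q)\le16\gamma^2\sum_i\mathbb E\tau_i^2\le1536\,n\gamma^2.$$

For $n\le1/(76800\gamma^2)$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(P,Q)\le0.1$. Lemma 2 applies under $Q$, so the learned mechanism satisfies $\mathbb E[8\,\mathrm{val}]\le0.7$. By Markov's inequality, $8\,\mathrm{val}<0.8$ with probability at least $1/8$. In that case the regret exceeds $1/80>\varepsilon$. A learner must therefore have $n=\Omega(1/\eta^2)$. ∎

### 7.4 Proof of Theorem 5

Let $\gamma=512\varepsilon\le1/2$, and draw independent uniform signs $\sigma_j$. Bidder $j$ has value $1$ with probability $1/(4m)$, value $1/2$ with probability $(1+\gamma\sigma_j)/(4m)$, and value $0$ otherwise.

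Consider an $\eta$-DSIC, IR auction. With the other bids fixed, let $q_j(v)$ and $P_j(v)$ be bidder $j$'s winning probability and expected payment at bid $v$. The constraints imply
$$P_j(0)=0,\qquad P_j(\tfrac12)\le\tfrac12q_j(\tfrac12),\qquad P_j(1)\le q_j(1)-\tfrac12q_j(\tfrac12)+\eta.$$
The revenue is thus at most $\mathbb E\sum_j\varphi_j(X_j)q_j(X)+\eta/4$, where
$$\varphi_j(0)=0,\qquad\varphi_j(\tfrac12)=\frac{\gamma\sigma_j}{2(1+\gamma\sigma_j)},\qquad\varphi_j(1)=1.$$

Now consider the auction that rounds bids down to $\{0,1/2,1\}$, awards the item to the largest positive $\varphi_j$ with ties broken by index, and charges threshold prices. It is DSIC and IR, and it meets the three constraints with equality for $\eta=0$. Hence the regret of the given auction is at least
$$\mathbb E\Big[\max\{0,\max_j\varphi_j(X_j)\}-\sum_j\varphi_j(X_j)q_j(X)\Big]-\frac\eta4.$$

The integrand is nonnegative, so we may keep only the profiles in which one bidder $j$ has value $1/2$ and all others have value $0$. Let $z_j$ be her winning probability at that profile. The other bidders all have value $0$ with probability at least $1/4$. The regret is therefore at least
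$$\frac{\gamma R}{32}-\frac\eta4,\qquad R:=\frac1m\sum_j\big|z_j-\mathbf 1\{\sigma_j=1\}\big|\in[0,1].$$

The two possible laws of bidder $j$ have $\chi^2$ divergence, and hence KL divergence, at most $3\gamma^2/m$. If $n\le m/(6\gamma^2)$, flipping $\sigma_j$ changes the law of the sample by at most $1/2$ in total variation. Thus $\mathbb ER\ge1/4$, and so $R\ge1/8$ with probability at least $1/8$. On this event the regret is at least $2\varepsilon-\varepsilon/4>\varepsilon$. A learner must therefore have $n=\Omega(m/\varepsilon^2)$. ∎

### 7.5 Proof of Claim 1

Use dyadic cubes in $[0,1]^\ell$ as cells. Form the multisets separately for each of the $\ell$ entries, and let $\alpha$ and $\nu$ be the products of their uniform measures. When the walk exits, choose a child $J$ with probability proportional to $(q_J-p_J)_+$, and draw $y$ from $\nu$ conditioned on $J$. The proof of Proposition 1 is unchanged up to and including (6).

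For a cell $I=I_1\times\dots\times I_\ell$, the distributions $p$ and $q$ are products. Subadditivity of the squared Hellinger distance gives $H_I^2\le\sum_rH_{I_r}^2$. By (5), the sum of $\pi_I$ over the cells with a given $r$-th side is at most the smaller of the two marginal masses of that side.

The right side of (6) is therefore bounded by a sum of $\ell$ one-dimensional expressions, each with expectation at most $16\cdot2^k/N$. So (4) holds with $N/\ell$ in place of $N$. The rest of the argument uses only (4), the law of $y$, the inequality $|x-y|\le2^{-\kappa}$, and the independence of the scalar entries. All of these are preserved. ∎

## 8 Discussion

For $\eta\le\varepsilon$, we have identified the sample complexity of approximately strategyproof mechanism design under product distributions, up to a factor of $\log(1/\eta)$ at constant confidence. When the two tolerances are equal, learning an auction for any number of items costs about as many samples as learning one for a single item.

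Three questions remain. First, our bounds are tight as statements that are uniform in $d$ and in the item scales. For $d$ items of equal range and errors in absolute units, we have not shown that the factor $d^2$ in $\widetilde O(md^2/\varepsilon^2)$ is necessary. Second, the lower bound for $\eta\ll\varepsilon$ uses a design problem without money, so revenue maximization could be easier in that range. Third, the logarithm in Proposition 2 arises because all $K$ dyadic scales contribute equally to our bound, and we do not know whether it can be removed.
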